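\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Reg}{\textsc{Reg}}
\newcommand{\one}{\mathbf{1}}

\title{SOBER: When Reinforcement Learning with Nonlinear Function Approximation Is as Easy as Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a training procedure, for instance gradient descent on a neural network, can learn the optimal value function from noisy labelled examples. Can a near-optimal policy then be found efficiently from rewards alone? We show that it can when the Bellman equation is smoothed by entropy, an exploratory state distribution is available, and the procedure's error decays polynomially faster than $n^{-1/4}$. Our algorithm builds, from ordinary episodes, training sets that are statistically indistinguishable from labelled examples of the optimal value function. Every guarantee for supervised training therefore carries over. No Bellman completeness, dual function class, double sampling or optimization oracle is needed. If states can be revisited, slower rates suffice. Assuming one-way functions, we prove that all our rate thresholds are exact, and that no such reduction exists without smoothing or from logged data alone.
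\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) uses the same function approximators as supervised learning, but with far weaker guarantees. The difference lies in the labels. A supervised learner sees noisy values of the function it has to learn. An RL algorithm makes its own labels from earlier estimates, so it keeps fitting functions that its model was never meant to represent. The errors feed back and can grow without bound \citep{baird,tvr}.

\citet{sbeed} put the resulting problem at the center of their work: to find an optimal policy reliably when the approximator is an arbitrary nonlinear one. They identified two obstacles, the non-smooth maximum in the Bellman equation and the need for two independent samples of the next state. Their algorithm, SBEED, treats the first with entropy smoothing and the second with a dual function. It reaches a stationary point, which need not be a good policy, and its error bound asks the dual class to approximate the Bellman errors of all candidate solutions. Guarantees of global optimality have come at one of the following prices.
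\begin{itemize}
\item The model must represent much more than the solution, such as all Bellman backups of its members \citep{antos,chenjiang}.
\item The model only has to contain the solution, but the algorithm enumerates the class or solves constrained optimization problems over it \citep{bvft,resets}.
\item The model is linear \citep{fmr}, or is a network that stays close to its linearization \citep{cai}.
\end{itemize}
None of these turns a theorem of the form ``this training method learns this network from correctly labelled data'' into a theorem about RL. Such a theorem says nothing about other targets, and it does not provide a global optimizer.

\paragraph{Contributions} We give such a conversion and determine when one exists. Our only assumption on function approximation is that some algorithm $\Reg$ learns the optimal smoothed value function $Q^*$ from $n$ noisy examples of $Q^*$ itself. On other data, $\Reg$ may behave arbitrarily.
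\begin{itemize}
\item Our algorithm, \emph{Smoothed One-pass Backward Episode Regression} (SOBER), calls $\Reg$ once per time step. It can be coupled with supervised learning so that, with high probability, $\Reg$ receives \emph{the same data} in both (Theorem~\ref{thm:main}). The policy's suboptimality is of the order of the squared supervised error.
\item Suppose that $\Reg$ has error $n^{-\beta}$ in the $L^p$ norm. Table~\ref{tab} gives the exact condition under which this implies polynomial-time RL, for three kinds of access and two standard notions of coverage (Theorem~\ref{thm:sharp}). The positive half is unconditional. The negative half assumes one-way functions.
\item Under pushforward coverage, it follows that a policy class containing the optimal smoothed policy suffices for polynomial sample complexity, with no value class at all (Corollary~\ref{cor:policy}). With resets, it also follows that RL takes polynomial time when $Q^*$ is a network with two nonlinear layers (Corollary~\ref{cor:net}).
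\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & concentrability & pushforward coverage\\
\hline
$\lambda>0$, resets & $\beta p>1$ & every $\beta>0$\\
$\lambda>0$, roll-outs & $\beta\min\{p,4\}>1$ & $\beta>1/4$\\
$\lambda>0$, logged data & no $\beta$ & no $\beta$\\
$\lambda=0$, any of the three & no $\beta$ & no $\beta$\\
\hline
\end{tabular}
\caption{The exponents for which supervised learning of $Q^*$ at rate $n^{-\beta}$ in $L^p$ implies efficient RL. Here $2\le p<\infty$, $0<\beta\le1/2$, and $\lambda$ is the smoothing parameter.}
\label{tab}
\end{table}

The table separates the two obstacles of \citet{sbeed}. Smoothing is indispensable. Repeated sampling helps only when the supervised rate is $n^{-1/4}$ or slower. The table also marks a limit of our method: SOBER draws its training states off-policy, but it finishes each episode with its own policy, and the third row shows that logged data cannot replace this interaction. All results concern finite horizons.

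\section{Preliminaries}\label{sec:prelim}

We consider an episodic Markov decision process (MDP) with horizon $H$, a measurable state space and $A\ge2$ actions. At step $h$, action $a$ in state $s$ yields a random reward $r_h\ge0$ and a next state $s'\sim P_h(\cdot|s,a)$. For $\lambda\ge0$, the value of a policy is
\[
J(\pi)=\EE^\pi\Big[\sum_{h=1}^H r_h+\lambda\Ent(\pi_h(\cdot|s_h))\Big],\qquad s_1\sim\mu_1,
\]
where $\Ent$ is the Shannon entropy. Let $J^*=\max_\pi J(\pi)$. We assume that the rewards of any episode, from any starting point, sum to at most $1/2$, and that $\lambda H\log A\le1/2$. For bounded rewards this is a choice of units. A policy that is $\alpha$-optimal for $J$ is $(\alpha+\lambda H\log A)$-optimal for the problem without entropy.

For $\lambda>0$, the optimal values and policy are given by $V^*_{H+1}=0$ and the smoothed Bellman equation
\[
Q_h^*(s,a)=\EE[r_h+V^*_{h+1}(s')\mid s,a],\qquad V_h^*(s)=\lambda\log\sum_a e^{Q_h^*(s,a)/\lambda},\qquad \pi_h^*(a|s)\propto e^{Q_h^*(s,a)/\lambda}.
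\]
For $\lambda=0$, the second formula becomes $V_h^*=\max_aQ_h^*$. In either case $0\le Q_h^*\le1$. We write $\EE^*$ for expectation when the actions not otherwise specified follow $\pi^*$.

\paragraph{Access.} The agent can start an episode at any step $h$ from a state $s_h\sim\mu_h$ \citep{kl}. Typically $\mu_h$ is the state distribution of a fixed behavior policy, which the agent runs up to step $h$. We distinguish three kinds of access, in increasing order of power.
\begin{itemize}
\item \emph{Logged data}: all actions of the episode are uniformly random.
\item \emph{Roll-outs}: the agent chooses the actions. It cannot go back within an episode.
\item \emph{Resets}: the agent may also restart from any state it has already visited. This permits double sampling.
\end{itemize}

\paragraph{Supervised learning.} A \emph{labelled example} for step $h$ is a triple $(s,a,Y)$, where $s\sim\mu_h$, the action $a$ is uniform, $Y\in\{-1/2,3/2\}$, and $\EE[Y|s,a]=Q_h^*(s,a)$. Any regression guarantee that allows bounded, conditionally centered noise applies to such examples. For a function on state-action pairs at step $h$, $\|\cdot\|_p$ denotes its $L^p$ norm under this law of $(s,a)$.

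\section{A Second-Order View of the Smoothed Bellman Equation}\label{sec:view}

This section explains how to obtain labels that are more accurate than the estimates used to produce them. We assume $\lambda>0$ here and in Section~\ref{sec:alg}. Proofs are in Appendix~\ref{app:view}.

\subsection{Returns as Labels}

If an estimate of $Q^*_{h+1}$ has error $\epsilon$, its Bellman backup is in general biased by an amount of order $\epsilon$. Since $\epsilon$ is typically at least $n^{-1/2}$, a sample of size $n$ can reveal this bias. We use the estimates only to choose actions, and take the observed return as the label.

A \emph{score rule} is a procedure that, at step $t$ and state $s$, produces a vector $q\in\RR^A$, possibly using fresh randomness. It then plays an action from the distribution $\rho_t\propto e^{q/\lambda}$. Its \emph{return} from $(h,s,a)$ is
\[
G=\sum_{t\ge h}r_t+\lambda\sum_{t>h}\Ent(\rho_t)\ \in[0,1],
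\]
where $(s_h,a_h)=(s,a)$ and the rule chooses the later actions. Define its \emph{score error} and \emph{label bias} by
\[
e_t(s)=\EE\max_a|q(a)-Q_t^*(s,a)|^2,\qquad b_h(s,a)=Q_h^*(s,a)-\EE[G].
\]

\begin{proposition}[Second-order bias]\label{prop:bias}
For every score rule and all $h,s,a$,
\[
0\le b_h(s,a)\le\frac{3H}{\lambda^2}\sum_{t>h}\EE^*[e_t(s_t)\mid s_h=s,\ a_h=a].
\]
If the scores are deterministic, the policy $\pi$ of the rule satisfies $J^*-J(\pi)\le\frac{3H}{\lambda^2}\sum_{t=1}^H\EE^*[e_t(s_t)]$.
\end{proposition}

Thus an error $\epsilon$ in the scores causes a bias of order $\epsilon^2$. Moreover, only errors along trajectories of $\pi^*$ count.

\subsection{Nested Roll-outs}

With resets, the error can be squared again. Given estimates $\widehat Q_t$ and an integer $n$, we define a sequence of rules.
\begin{itemize}
\item The rule of \emph{depth $0$} uses the scores $q=\widehat Q_t(s,\cdot)$.
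\item The rule of \emph{depth $i\ge1$} takes $q(a)$ to be the average of $n$ independent returns of the depth-$(i-1)$ rule from $(t,s,a)$.
\end{itemize}
Let $e^{(i)}$ and $b^{(i)}$ be the score error and label bias at depth $i$, and put $b_t^{(-1)}=|\widehat Q_t-Q_t^*|$.

\begin{proposition}[Nesting]\label{prop:nest}
For every $i\ge0$,
\[
e_t^{(i)}(s)\le2\max_a b_t^{(i-1)}(s,a)^2+\frac{A}{2n}.
\]
A return of depth $i$ from step $h$ uses only $\widehat Q_{h+1},\dots,\widehat Q_H$ and at most $H(2HAn)^i$ transitions.
\end{proposition}

\section{Smoothed One-pass Backward Episode Regression}\label{sec:alg}

Algorithm~\ref{alg} fits one function per step, starting from the last step. At depth $d=0$ it needs only roll-outs and uses $Hn$ episodes.

\begin{algorithm}[h]
\caption{SOBER}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a regression algorithm $\Reg$, a sample size $n$, a depth $d\ge0$.
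\FOR{$h=H,\dots,1$}
\STATE Set $\mathcal D_h=\emptyset$.
\FOR{$j=1,\dots,n$}
\STATE Draw $s\sim\mu_h$ and a uniform action $a$.
\STATE Obtain one return $G$ from $(h,s,a)$, using the depth-$d$ rule built on $\widehat Q_{h+1},\dots,\widehat Q_H$.
\STATE Set $Y=3/2$ with probability $1/4+G/2$, and $Y=-1/2$ otherwise. Add $(s,a,Y)$ to $\mathcal D_h$.
\ENDFOR
\STATE Set $\widehat Q_h=\Reg(\mathcal D_h)$.
\ENDFOR
\STATE \textbf{Output:} the policy $\widehat\pi_h(a|s)\propto\exp(\widehat Q_h(s,a)/\lambda)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Remark (Role of the rounding).} Proposition~\ref{prop:bias} controls only the mean of $G$. The rest of its distribution can depend on the estimation errors to first order. The rounded label $Y$ has the same mean as $G$, and its law is determined by that mean. This is what lets us treat $\Reg$ as a black box.

\paragraph{Remark (Connection to PSDP).} The backward pass with Monte Carlo returns is that of Policy Search by Dynamic Programming (PSDP) \citep{psdp}. The usual analysis of PSDP asks the learner to succeed on whatever problem the later, imperfect policies create. Here it has to succeed on one problem per step, and that problem is fixed in advance.

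\section{Theoretical Analysis}\label{sec:analysis}

We first show that SOBER reproduces supervised learning. We then show that the rate conditions it needs are necessary, and finally give two applications. We use one of the following coverage conditions, each with a constant $C\ge1$.

\begin{assumption}[Concentrability]\label{as:conc}
For all $h<t$: if $s_h\sim\mu_h$, $a_h$ is uniform, and later actions follow $\pi^*$, then the law of $s_t$ is at most $C\mu_t$.
\end{assumption}

\begin{assumption}[Pushforward coverage, \citet{bvft}]\label{as:push}
$P_h(\cdot|s,a)\le C\mu_{h+1}$ for all $h<H$, $s$ and $a$.
\end{assumption}

Assumption~\ref{as:conc} is a version of the mismatch condition of \citet{kl}. It concerns only the optimal policy and allows deterministic dynamics. Assumption~\ref{as:push} implies it.

\paragraph{Notations.} Fix $p\in[2,\infty)$ and a depth $d$. Put
\[
M=\frac{12H^2AC}{\lambda^2},\qquad D=2^{d+2},\qquad
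\nu=\begin{cases}\min\{p,D\}&\text{under Assumption~\ref{as:conc}},\\ D&\text{under Assumption~\ref{as:push}}.\end{cases}
\]

\subsection{Convergence Analysis}

In the \emph{supervised experiment}, $\Reg$ is run on $n$ independent labelled examples for each step $h$, independently across steps.

\begin{theorem}[SOBER reproduces supervised learning]\label{thm:main}
Let $\lambda>0$, and let Assumption~\ref{as:conc} or~\ref{as:push} hold. Suppose that at each step $h$ of the supervised experiment, with probability at least $1-\delta$, $\Reg$ returns a $[0,1]$-valued function within $\epsilon$ of $Q_h^*$ in $\|\cdot\|_p$. Then SOBER can be coupled with the supervised experiment so that, with probability at least
\begin{equation}\label{eq:prob}
1-H\delta-HM^{D/2-1}\max\big\{\sqrt{n\epsilon^\nu},\ n^{-1/2}\big\},
\end{equation}
the following hold.
\begin{enumerate}
\item All $H$ runs of $\Reg$ are identical in the two experiments.
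\item $J^*-J(\widehat\pi)\le AM\epsilon^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By the first conclusion, if $\Reg$ is gradient descent on a network, then its iterates inside SOBER are the very iterates of supervised training. They converge whenever those do.

For example, take $d=0$, $p=4$ and a parametric rate $\epsilon^2=B/n$ with $B\ge1$. Once $n\ge(HMB/\delta)^2$, SOBER has suboptimality at most $AMB/n$ with probability at least $1-(H+1)\delta$, under Assumption~\ref{as:conc} alone. Such a rate holds whenever the model is Lipschitz in its parameters and training recovers them, up to symmetries, at rate $n^{-1/2}$.

\subsection{Sharp Thresholds}

A \emph{problem} consists of an MDP, $\lambda$, and $\mu_1,\dots,\mu_H$. In a \emph{family} of problems, each member has a size parameter $k$. States are strings of length $\poly(k)$, and $H$, $A$, $C$ and (if $\lambda>0$) $1/\lambda$ are at most $\poly(k)$. Algorithms know the family and $k,H,A,\lambda$, but not the member.

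\begin{definition}
A family is \emph{$(p,\beta)$-learnable} if there is a regression algorithm with the following property. For every member and all $h,n,\delta$, given $h$, $\delta$ and $n$ labelled examples for step $h$, it returns a function $\widehat Q$ such that
\[
\|\widehat Q-Q_h^*\|_p\le\poly(k,1/\delta)\,n^{-\beta}
\]
with probability at least $1-\delta$. Both training and evaluating $\widehat Q$ take time $\poly(k,n,1/\delta)$.

A family is \emph{efficiently solvable} with a given kind of access if, for every member, an agent finds an efficiently executable policy with $J^*-J(\pi)\le\alpha$, with probability at least $1-\delta$, in time $\poly(k,1/\alpha,1/\delta)$.
\end{definition}

\begin{theorem}[Classification]\label{thm:sharp}
Fix $p\in[2,\infty)$, $\beta\in(0,1/2]$ and a cell of Table~\ref{tab}. Consider families with the smoothing and coverage of that cell, and agents with its kind of access.
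\begin{enumerate}
\item If the condition in the cell holds, every $(p,\beta)$-learnable family is efficiently solvable by SOBER.
\item If it fails and one-way functions exist, some $(p,\beta)$-learnable family with two actions is not efficiently solvable, even for $\alpha=\delta=1/400$.
\end{enumerate}
\end{theorem}

Part 1 is proved in Appendix~\ref{app:main} and part 2 in Appendix~\ref{app:lower}. The lower bounds apply to all polynomial-time agents, whether or not they call $\Reg$.

The hard problems are chains of stages. In each stage, most of the information in $Q^*$ is encrypted, and the key is written in the values of $Q^*$ at a few hint states. A supervised learner reads the key from its labels. An agent can realize these values only by acting well in the next stage, for which it needs the next key. With smoothing, an encrypted advantage of size $\eta$ creates a hint of order $\eta^2$, and reading that hint takes about $\eta^{-4}$ examples. This is the source of the exponent $1/4$.

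\subsection{Two Applications}

The first application removes the value function altogether. Both are proved in Appendix~\ref{app:main}.

\begin{corollary}[Policy realizability]\label{cor:policy}
Let $\lambda>0$, let Assumption~\ref{as:push} hold, and let $\Pi$ be any finite policy class that contains $\pi^*$. Put $\Lambda=\log(2H|\Pi|/\delta)$. There is an absolute constant $c$ such that, for $n\ge c(HM\Lambda/\delta)^2$, SOBER with $d=0$ and a least-squares fit over $\Pi$ uses $Hn$ episodes and satisfies $J^*-J(\widehat\pi)\le cAM\Lambda/n$ with probability at least $1-\delta$.
\end{corollary}

For the second, consider networks on the unit sphere of $\RR^m$ of the form
\begin{equation}\label{eq:net}
x\mapsto\psi\Big(\sum_{i=1}^{w}u_i\operatorname{sigmoid}(\langle\theta_i,x\rangle)\Big),
\end{equation}
where $u$ and the $\theta_i$ are unknown unit vectors, and $\psi:\RR\to[0,1]$ is known, nondecreasing and $L$-Lipschitz. \citet{gk} prove the following. For any input distribution, and labels in $[0,1]$ whose conditional mean has the form \eqref{eq:net}, that mean can be learned to squared $L^2$ error $\epsilon$, with probability $1-\delta$, in time $\poly(m,w,L,1/\epsilon,1/\delta)$.

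\begin{corollary}[Neural networks]\label{cor:net}
Let $\lambda>0$ and let Assumption~\ref{as:push} hold. Suppose that each $Q_h^*$ is a network \eqref{eq:net} applied to known unit feature vectors $\phi_h(s,a)$. With resets, an $\alpha$-optimal policy can be found with probability $1-\delta$ in time $\poly(m,w,L,H,A,C,1/\lambda,1/\alpha,1/\delta)$.
\end{corollary}

\section{Related Work}\label{sec:related}

The closest positive result is that of \citet{fmr}, who exploit regularization to obtain an efficient algorithm with resets when the optimal regularized value function is linear. Earlier, an action gap was used for the same purpose, namely to stop errors from growing across steps: see \citet{du} and \citet{wwk} for linear models, and \citet{resets} for general classes with resets and pushforward coverability. These algorithms rely on linear structure or on optimization over a confidence set. For deterministic MDPs, \citet{qsharp} reduce regularized RL to online learning of return distributions. The classical reductions to classification \citep{kl,psdp,lz} need a learner that succeeds on a whole family of induced problems. To our knowledge, Theorem~\ref{thm:main} is the first reduction for general stochastic MDPs that needs the learner to succeed only on $Q^*$.

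Several ingredients are known. The proof of Proposition~\ref{prop:bias} starts from the temporal consistency used by \citet{nachum} and \citet{sbeed}. It expresses suboptimality as a KL divergence \citep{mei}, and uses a multiplicative change of measure of the kind found in \citet{dec}. The squaring in Proposition~\ref{prop:nest} reflects the local quadratic convergence of soft policy iteration \citep{cen}. Policy improvement by roll-outs is due to \citet{tg}, and \citet{grill} use smoothness to speed up recursive planning. The rate $n^{-1/4}$ is familiar as a sufficient condition in orthogonal estimation \citep{dml,osl}. Theorem~\ref{thm:sharp} shows that it is an exact computational threshold for RL.

On the statistical side, realizability of $Q^*$ suffices for logged data under pushforward coverage \citep{bvft}, but not under concentrability \citep{fksx}. Without smoothing, policy realizability does not suffice under concentrability \citep{li}, and PSDP needs exponentially many samples even under pushforward coverage \citep{kls}. Corollary~\ref{cor:policy} is consistent with these results because the smoothed optimal policy also encodes the advantage function.

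\citet{gmr} and \citet{rf} give cryptographic separations between RL and regression, in which the difficulty is exploration. In our hard problems an exploratory distribution is supplied. Our locks are variants of the combination locks with rich observations used in statistical lower bounds \citep{sekhari,kls,li}. What we add is the chain of keys written into the value function, which makes regression easy at a prescribed rate.

\section{Conclusion}

Given coverage and roll-outs, smoothing makes the training data of RL indistinguishable from those of supervised learning, provided the supervised learner is fast enough. Under a standard cryptographic assumption, we have determined how fast is enough, and shown that neither smoothing nor interaction can be dropped. We have not optimized the polynomial factors. A discounted problem can be treated by truncating its horizon, but the learnability assumption then concerns the time-indexed value functions. We make no claim about the case in which only the stationary value function is learnable.

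\clearpage
\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

\section{Properties of Smoothed Roll-outs}\label{app:view}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $g_t(s)$ be $V_t^*(s)$ minus the expected sum of rewards and entropy bonuses that the rule collects from state $s$ at step $t$. Then $g_{H+1}=0$ and $b_t(s,a)=\EE[g_{t+1}(s')\mid s,a]$.

Fix $(t,s)$, and abbreviate $\pi^*=\pi_t^*(\cdot|s)$, $Q^*=Q_t^*(s,\cdot)$ and $b=b_t(s,\cdot)$. Temporal consistency states that $V_t^*(s)=Q^*(a)-\lambda\log\pi^*(a)$ for every $a$. Averaging it over the rule's action distribution $\rho$ gives
\[
V_t^*(s)=\langle\rho,Q^*\rangle+\lambda\Ent(\rho)+\lambda\KL(\rho\|\pi^*).
\]
The rule collects $\EE[\langle\rho,Q^*-b\rangle+\lambda\Ent(\rho)]$, where the expectation is over its scores. Hence
\begin{equation}\label{eq:rec}
g_t(s)=\EE\big[\lambda\KL(\rho\|\pi^*)+\langle\rho,b\rangle\big].
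\end{equation}
Backward induction shows that $g_t\ge0$ and $b_t\ge0$. Also $b_t\le Q_t^*\le1$.

We bound the two terms of \eqref{eq:rec}. Let $X=(Q^*-q)/\lambda$, so that $\pi^*\propto\rho e^X$. By Hoeffding's lemma,
\[
\KL(\rho\|\pi^*)=\log\langle\rho,e^X\rangle-\langle\rho,X\rangle\le\frac{\max_a|q(a)-Q^*(a)|^2}{2\lambda^2}.
\]
By the Gibbs variational inequality and $0\le b\le1$,
\begin{align*}
\langle\rho,b\rangle&\le H\KL(\rho\|\pi^*)+H\log\langle\pi^*,e^{b/H}\rangle\\
&\le H\KL(\rho\|\pi^*)+H(e^{1/H}-1)\langle\pi^*,b\rangle
\le H\KL(\rho\|\pi^*)+(1+1/H)\langle\pi^*,b\rangle.
\end{align*}
Our normalization gives $\lambda<1\le H$. Substituting into \eqref{eq:rec}, we obtain
\[
g_t(s)\le\frac{H}{\lambda^2}e_t(s)+(1+1/H)\,\EE^*[g_{t+1}(s_{t+1})\mid s_t=s].
\]
Since $(1+1/H)^H<3$, unrolling gives $g_t(s)\le\frac{3H}{\lambda^2}\sum_{u\ge t}\EE^*[e_u(s_u)\mid s_t=s]$. The first claim follows from $b_h=\EE[g_{h+1}\mid s,a]$, and the second from $J^*-J(\pi)=\EE_{\mu_1}[g_1]$.
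\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nest}]
For $i=0$ the inequality holds by definition. For $i\ge1$, write $q(a)-Q_t^*(s,a)=-b_t^{(i-1)}(s,a)+\xi_a$, where $\xi_a$ is centered with variance at most $1/(4n)$. The maximum over $a$ of the square is at most $2\max_ab_t^{(i-1)}(s,a)^2+2\sum_a\xi_a^2$. Taking expectations proves the inequality.

A return from step $h$ calls the rule only at later steps, so by induction on the depth it uses only the later estimates. The number $T_i$ of transitions per return satisfies $T_0\le H$ and $T_i\le H+HAnT_{i-1}$, which gives $T_i\le H(2HAn)^i$.
\end{proof}

\section{Proof Details of the Upper Bounds}\label{app:main}

\subsection{Label Bias}

\begin{lemma}\label{lem:bias}
Suppose that $\|\widehat Q_t-Q_t^*\|_p\le\epsilon$ for all $t>h$. Under Assumption~\ref{as:conc}, suppose also that these estimates are $[0,1]$-valued. Then
\[
\|b_h^{(d)}\|_2\le M^{D/2-1}\max\{\epsilon^{\nu/2},1/n\}.
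\]
\end{lemma}

\begin{proof}
Let $x_i(r)=\max_{t\ge h}\|b_t^{(i)}\|_r$ for $i\ge0$, and $x_{-1}(r)=\max_{t>h}\|b_t^{(-1)}\|_r$. An empty maximum is zero. Consider a function $f$ on state-action pairs at step $t$, and a step $u<t$. Put
\[
(Tf)(s,a)=\EE^*\big[\max_{a'}f(s_t,a')^2\mid s_u=s,\ a_u=a\big].
\]

Under Assumption~\ref{as:conc}, Jensen's inequality gives, for $r\ge1$,
\[
\|Tf\|_r^r\le C\,\EE_{\mu_t}\max_{a'}|f|^{2r}\le CA\|f\|_{2r}^{2r}.
\]
So $\|Tf\|_r\le CA\|f\|_{2r}^2$. Propositions~\ref{prop:bias} and~\ref{prop:nest} and the triangle inequality now yield
\begin{equation}\label{eq:moment}
x_i(r)\le\frac{3H^2}{\lambda^2}\Big(2CA\,x_{i-1}(2r)^2+\frac{A}{2n}\Big)\le M\max\{x_{i-1}(2r)^2,1/n\}.
\end{equation}
In this case set $y_i=x_i(2^{d+1-i})$, so that $y_{-1}=x_{-1}(D)$. If $p\ge D$, then $y_{-1}\le\epsilon$. If $p<D$, then $y_{-1}^D\le\epsilon^p$, because the errors are bounded by $1$.

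Under Assumption~\ref{as:push}, the law of $s_t$ given any $(s_u,a_u)$ is at most $C\mu_t$. So $Tf\le CA\|f\|_2^2$ pointwise, and \eqref{eq:moment} holds with $x_{i-1}(2)$ in place of $x_{i-1}(2r)$. In this case set $y_i=x_i(2)$, so that $y_{-1}\le\epsilon$.

In both cases,
\[
y_{-1}\le\epsilon^{\nu/D},\qquad y_i\le M\max\{y_{i-1}^2,1/n\}\quad(0\le i\le d),\qquad \|b_h^{(d)}\|_2\le y_d.
\]
Since $M\ge1$, induction gives $y_i\le M^{2^{i+1}-1}\max\{y_{-1}^{2^{i+1}},1/n\}$. Take $i=d$ and note that $2^{d+1}=D/2$.
\end{proof}

\subsection{The Coupling}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=M^{D/2-1}\max\{\sqrt{n\epsilon^\nu},n^{-1/2}\}$. We build the coupling for $h=H,\dots,1$, giving $\Reg$ the same internal randomness in both experiments. Call a step \emph{good} if the two data sets coincide and the output is $[0,1]$-valued with error at most $\epsilon$.

Condition on everything that happened at steps $t>h$, and suppose that those steps were good. The elements of $\mathcal D_h$ are then independent and identically distributed. Their pairs $(s,a)$ have the same law as in a labelled example. Given $(s,a)$, the label equals $3/2$ with probability $\theta=1/4+Q_h^*(s,a)/2$ in a labelled example, and with probability $\theta-b_h^{(d)}(s,a)/2$ in SOBER. Since $\theta\in[1/4,3/4]$, the KL divergence of the second label law from the first is at most their $\chi^2$ divergence,
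\[
\frac{b_h^{(d)}(s,a)^2}{4\theta(1-\theta)}\le\frac43\,b_h^{(d)}(s,a)^2.
\]
By additivity of the KL divergence, Pinsker's inequality and Lemma~\ref{lem:bias}, the total variation distance between the two data sets is at most $\sqrt n\,\|b_h^{(d)}\|_2\le\tau$. We couple them so that they differ with probability at most $\tau$. If some step $t>h$ was not good, we couple them independently.

In either case, the supervised data set has its correct law given the past. Its output is therefore inaccurate with probability at most $\delta$. So step $h$ is the first step that fails to be good with probability at most $\delta+\tau$. Summing over $h$ gives \eqref{eq:prob} and the first conclusion.

Suppose now that all steps are good. The policy $\widehat\pi$ is that of the depth-$0$ rule. Under $\pi^*$, the law of $s_t$ is at most $AC\mu_t$, because $\pi_1^*$ is at most $A$ times the uniform distribution. Hence
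\[
\EE^*[e_t^{(0)}(s_t)]\le A^2C\|\widehat Q_t-Q_t^*\|_2^2\le A^2C\epsilon^2.
\]
Proposition~\ref{prop:bias} gives $J^*-J(\widehat\pi)\le3H^2A^2C\epsilon^2/\lambda^2\le AM\epsilon^2$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 1]
With roll-outs, take $d=0$. With resets, take a constant $d$ such that $D\ge p$ and $D>1/\beta$. In each case, the condition in the table says that $\beta\nu>1$.

Run $\Reg$ with confidence parameter $\delta/(2H)$, and clip its outputs to $[0,1]$, which cannot increase their error. Then $\epsilon=Bn^{-\beta}$ with $B=\poly(k,1/\delta)$, and $n\epsilon^\nu=B^\nu n^{-(\beta\nu-1)}$. Some $n=\poly(k,1/\alpha,1/\delta)$ therefore makes the last term of \eqref{eq:prob} at most $\delta/4$ and gives $AM\epsilon^2\le\alpha/2$. By Proposition~\ref{prop:nest}, the running time is polynomial. Computing each sampling probability to polynomially many bits changes the failure probability and the value by less than the remaining slack.
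\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
For $\pi\in\Pi$, let $f_\pi(s,a)=\lambda\log\pi_h(a|s)-\frac\lambda A\sum_{a'}\log\pi_h(a'|s)$. Discard the functions that are undefined or not bounded by $1$. The function $f^*=f_{\pi^*}$ survives, because it equals $Q_h^*-\bar Q_h$, where $\bar Q_h(s)$ is the average of $Q_h^*(s,\cdot)$. Let $\Reg$ return the surviving function $\widehat f$ with the least empirical squared error.

For a labelled example, put $Z=(Y-f)^2-(Y-f^*)^2$. We have $\EE[Y-f^*\mid s,a]=\bar Q_h(s)$, and $f-f^*$ averages to zero over the actions. Hence $\EE Z=\|f-f^*\|_2^2$. Moreover $|Z|\le5|f-f^*|\le10$, so $\EE Z^2\le25\,\EE Z$. Bernstein's inequality and a union bound give $\|\widehat f-f^*\|_2^2=O(\Lambda/n)$ with probability at least $1-\delta/(2H)$.

Adding a function of the state to the scores does not change a rule. We may therefore analyze SOBER as if $\Reg$ returned $\widehat f+\bar Q_h$, whose error is $\widehat f-f^*$. Under Assumption~\ref{as:push}, the proof of Theorem~\ref{thm:main} does not use the range of the outputs. Apply it with $p=2$, $d=0$ and $\epsilon^2=O(\Lambda/n)$.
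\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
The label $1/4+Y/2$ lies in $\{0,1\}$, and its conditional mean has the form \eqref{eq:net} with outer function $1/4+\psi/2$. The quoted result of \citet{gk} thus gives $L^2$ error $\poly(m,w,L,1/\delta)\,n^{-\beta}$ for an absolute constant $\beta>0$. The proof of Theorem~\ref{thm:sharp}, part 1, now applies.
\end{proof}

\section{Proof Details of the Lower Bounds}\label{app:lower}

We use the following result \citep{hill,ggm}. If one-way functions exist, there are polynomial-time computable functions $F_K:\{0,1\}^k\to\{0,1\}^2$, indexed by $K\in\{0,1\}^k$, that are \emph{pseudorandom}. That is, no probabilistic polynomial-time algorithm with query access distinguishes $F_K$, for uniform $K$, from a uniformly random function, except with negligible advantage. Negligible means eventually smaller than every inverse polynomial in $k$.

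\subsection{The Construction}

Let $k\ge4$ be a power of two. The actions are $0$ and $1$. A member of a family is specified by a bit $\sigma$ and keys $K_1,\dots,K_k\in\{0,1\}^k$. Step 1 has a single state, the \emph{root}. It is followed by $k$ \emph{stages} of $\ell$ steps each, where $\ell\in\{1,k\}$, so $H=k\ell+1$. At each step of stage $j$, the states are:
\begin{itemize}
\item an absorbing state $\bot$;
\item \emph{hints} $i=1,\dots,k$;
\item \emph{coded states} $(u,y)\in\{0,1\}^k\times\{0,1\}^2$.
\end{itemize}
A coded state has the \emph{symbol} $(v,c)=y\oplus F_{K_j}(u)$. It is \emph{live} if $v=1$ and \emph{dead} if $v=0$. To \emph{emit $v$} means to draw fresh uniform $u$ and $c$, and to move to the coded state with this $u$ and with symbol $(v,c)$.

At the root, action $a$ emits $\one[a=\sigma]$ into the first step of stage 1. Hints ignore the action. Hint $i$ stays in place until the last step of its stage $j$, and then emits the key bit $K_j[i]$ into the first step of stage $j+1$. In stage $k$, it instead pays $1/4$ with probability $\eta_kK_k[i]$. After the last step of a stage, coded states move to $\bot$. Within stage $j$ they follow one of three gadgets, with a parameter $\eta_j\le1/2$.
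\begin{itemize}
\item \emph{Coin} ($\ell=1$). Action $a$ pays $1/4$ with probability $1/2+v\eta_j$ if $a=c$, and with probability $1/2-v\eta_j$ otherwise.
\item \emph{Lock} ($\ell=k$). Before the last step, action $a$ emits $v\one[a=c]$. At the last step, it pays $1/4$ with probability $\eta_jv\one[a=c]$.
\item \emph{Marked lock} ($\ell=k$). This is the lock with $\one[a=0]$ in place of $\one[a=c]$. In addition, action $0$ pays $1/(4k)$ in every coded state.
\end{itemize}
All other rewards are zero. An episode passes through at most one gadget, so its total reward is at most $1/2$.

The distribution $\mu_1$ is concentrated on the root. At each step of stage $j$, $\mu_h$ puts mass $m_j/2$ uniformly on the hints, mass $m_j/2$ uniformly on the coded states, and mass $1-m_j$ on $\bot$. We define four families. The last three columns list the properties proved below.

\begin{center}
\begin{tabular}{|c||l|c|c|c||l|l|l|}
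\hline
 & gadget & $\lambda$ & $\eta_j$ & $m_j$ & coverage & rate in $L^p$ & hard with\\
\hline
I & coin & $k^{-3}$ & $2^{-j}$ & $1/2$ & pushforward & $n^{-1/4}$ & roll-outs\\
II & lock & $k^{-3}$ & $1/2$ & $2^{-j}$ & concentrability & $n^{-1/p}$ & resets\\
III & lock & $0$ & $2^{-j}$ & $1/2$ & pushforward & $n^{-1/2}$ & resets\\
IV & marked lock & $k^{-3}$ & $2^{-j}$ & $1/2$ & pushforward & $n^{-1/2}$ & logged data\\
\hline
\end{tabular}
\end{center}

In all four, $\lambda H\log2\le1/2$. Given $\sigma$ and the keys, all transitions and all $\mu_h$ can be sampled exactly in polynomial time.

\subsection{Coverage and Values}

\begin{lemma}\label{lem:cov}
Families I, III and IV satisfy Assumption~\ref{as:push} with $C=4k$. Family II satisfies Assumption~\ref{as:conc} with $C=16$, even if all actions are chosen by an arbitrary policy.
\end{lemma}

\begin{proof}
An emission has density at most $4$ with respect to the uniform law on coded states. Each transition is a point mass on $\bot$, a point mass on a hint, or an emission. When $m_j=1/2$, these have density at most $2$, $4k$ and $16$ with respect to $\mu_{h+1}$.

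In family II, the state $\bot$ always has $\mu$-mass at least $1/2$. Start from $\mu_h$ in stage $j$. For the rest of that stage, the hints keep their masses, and the coded states have total mass $m_j/2$, hence density at most $4$. In stage $j+1$ no hint is reached, and the coded states have total mass $m_j/2=m_{j+1}$, hence density at most $8$. Later, only $\bot$ is reached. From the root, the coded states of stage 1 have density at most $4/(m_1/2)=16$, and afterwards only $\bot$ is reached.
\end{proof}

The optimal values at a coded state depend only on its step and symbol, and $V^*$ does not depend on $c$. At a dead state, $Q^*$ does not depend on $c$ either. Let $\Gamma_j$ be the difference in $V^*$ between a live and a dead state at the first step of stage $j$, and put $\Gamma_{k+1}=\eta_k/4$. At a step $h$ of stage $j$,
\begin{equation}\label{eq:hint}
Q_h^*(\text{hint }i,a)=\kappa_h+K_j[i]\,\Gamma_{j+1},
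\end{equation}
where $\kappa_h$ does not depend on $\sigma$ or the keys.

\begin{lemma}\label{lem:gap}
Let $j\le k$. At each step of stage $j$ and for each action, $Q^*$ differs by at most $\eta_j/4$ between a live and a dead state. Also $\Gamma_j\le\eta_j/4$. In family I, $\Gamma_j\ge\eta_j^2/10$. In the other families, $\Gamma_j\ge\eta_j/8$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_j$. For the coin, the two action values at a live state differ from those at a dead state by $\pm\eta/4$. So $\Gamma_j=\lambda\log\cosh(\eta/(4\lambda))\le\eta/4$. This expression is nonincreasing in $\lambda$. Comparing with $\lambda=1/4$ gives $\Gamma_j\ge\frac14\log\cosh\eta\ge\frac14(\eta^2/2-\eta^4/12)\ge\eta^2/10$.

For the locks, let $W_t$ be the difference in $V^*$ between a live and a dead state at the $t$-th step of the stage, and put $W_{k+1}=\eta/4$. At that step, $Q^*$ differs by $W_{t+1}$ for the action that keeps the state live, and by $0$ for the other action. If $\lambda=0$, then $W_t=W_{t+1}$. If $\lambda>0$, then
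\[
W_t=\lambda\log\big(\theta e^{W_{t+1}/\lambda}+1-\theta\big)\in[0,W_{t+1}],
\]
where $\theta$ is the probability that $\pi^*$ gives to that action in a dead state. This proves the upper bounds, and the lower bound for family III.

In family II, $\theta=1/2$, so $W_t\ge W_{t+1}-\lambda\log2$. Thus $W_1\ge1/8-k^{-2}\log2\ge1/16=\eta/8$. In family IV, $\theta=1/(1+e^{-k^2/4})\ge1-1/(2k)$. Jensen's inequality gives $W_t\ge\theta W_{t+1}$, so $W_1\ge\theta^k\eta/4\ge\eta/8$.
\end{proof}

\subsection{Regression Is Easy}

\begin{lemma}\label{lem:easy}
For every $p\in[2,\infty)$, family I is $(p,1/4)$-learnable, family II is $(p,1/p)$-learnable, and families III and IV are $(p,1/2)$-learnable.
\end{lemma}

\begin{proof}
Let $\Lambda=c_0k\log(2k/\delta)$ for a large absolute constant $c_0$. At the root, use the sample mean for each action, clipped to $[0,1]$. Its error is $O(\min\{1,\sqrt{\Lambda/n}\})$ with probability at least $1-\delta$, which suffices for every claim. Now consider a step in stage $j$. The constants used below are explicit, and the algorithm computes them to accuracy $1/n$.

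Suppose first that $nm_j\Gamma_{j+1}^2\ge\Lambda$. By the Chernoff and Hoeffding bounds, with probability at least $1-\delta$, every hint occurs at least $nm_j/(4k)$ times and its mean label is within $\Gamma_{j+1}/4$ of \eqref{eq:hint}. The algorithm reads off $K_j$. It can then decode every state and output $Q_h^*$ to accuracy $O(1/n)$.

Suppose instead that $m_j\Gamma_{j+1}^2<\Lambda/n$. The algorithm outputs the values that $Q_h^*$ would have if all key bits were zero and all coded states were dead. By Lemma~\ref{lem:gap}, the error is at most $\eta_j/4$ on a set of mass $m_j$ and zero elsewhere. Its $L^p$ norm is therefore at most $\eta_jm_j^{1/p}$, up to the rounding error. We bound this quantity using Lemma~\ref{lem:gap} again.
\begin{itemize}
\item In family I, $\Gamma_{j+1}\ge\eta_j^2/40$, so $\eta_j=O((\Lambda/n)^{1/4})$.
\item In family II, $\Gamma_{j+1}\ge1/16$, so $m_j=O(\Lambda/n)$.
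\item In families III and IV, $\Gamma_{j+1}\ge\eta_j/16$, so $\eta_j=O((\Lambda/n)^{1/2})$.\qedhere
\end{itemize}
\end{proof}

\subsection{Reinforcement Learning Is Hard}

\begin{lemma}\label{lem:hard}
Draw $\sigma$ and the keys uniformly and independently. In each family, a polynomial-time agent with the access listed in the last column guesses $\sigma$ with probability at most $1/2$ plus a negligible quantity.
\end{lemma}

\begin{proof}
Let $N=\poly(k)$ bound the number of initial states and transitions that the agent observes. We simulate the environment by recording the symbol of each coded state when it is created. A coded state from $\mu_h$ is created by drawing a uniform symbol and encoding it with a fresh $u$. A reset refers to an earlier record.

We use two kinds of modification of the experiment.
\begin{itemize}
\item[$(a_j)$] The hints of stage $j$ behave as if all bits of $K_j$ were zero. For $j=0$, both root actions emit $0$.
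\item[$(b_j)$] Each newly created coded state of stage $j$ is shown to the agent as a fresh uniform string, independent of its symbol.
\end{itemize}
We apply them cumulatively, in the order $(a_k),(b_k),(a_{k-1}),\dots,(b_1),(a_0)$. At the end, the agent's view is independent of $\sigma$, so it succeeds with probability exactly $1/2$. It remains to bound the effect of each modification.

\emph{Modification $(a_k)$.} This matters only if a hint of stage $k$ pays a reward. In families I, III and IV, each transition does so with probability at most $\eta_k=2^{-k}$. In family II, these hints can be reached only through a draw from $\mu_h$ in stage $k$, and each draw gives a hint with probability at most $m_k=2^{-k}$. The success probability changes by at most $N2^{-k}$.

\emph{Modification $(b_j)$.} After $(a_j)$, the key $K_j$ enters the experiment only through evaluations of $F_{K_j}$. Replace $F_{K_j}$ by a uniformly random function. A distinguisher can sample the other secrets and simulate the experiment in polynomial time, so this changes the success probability negligibly. Letting the distinguisher choose $j$ at random shows that the sum of these changes over $j$ is negligible too. Except with probability $N^22^{-k}$, all strings $u$ are distinct. The random function then masks each symbol with fresh uniform bits, which gives $(b_j)$.

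\emph{Modification $(a_{j-1})$ for $1\le j\le k$.} Condition on the secrets. Call a coded state of stage $j$ an \emph{entry} if it is emitted by a hint or by the root. The modification makes all entries dead. Since $(b_j)$ is in force, this can affect the agent only through the rewards at entries and their descendants. We consider each gadget.

For the coin with roll-outs, the agent acts at most once in each entry. The bit $c$ is uniform and independent of its view when it acts. The reward is therefore $1/4$ with probability $1/2$, whether the entry is live or dead. The agent's view has the same law in both experiments.

For the lock with resets, use the same randomness in both experiments. Each action taken at the last step of the stage, in a descendant of an entry, has a unique ancestral path of $k$ records and actions. The views can differ only if, on one of these paths, every action equals the bit $c$ of its record. When all entries are dead, the view is independent of those bits. Each path then has this property with probability $2^{-k}$, so the views differ with probability at most $N2^{-k}$.

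For the marked lock with logged data, the views can differ only if an episode plays action $0$ at all $k$ steps of the stage. This has probability at most $N2^{-k}$.

The total change over all modifications is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 2]
Suppose that a polynomial-time agent outputs a policy $\pi$. At the root, the optimal value of action $\sigma$ exceeds that of the other action by $\Gamma_1\ge1/40$. Hence
\[
J^*-J(\pi)\ge\Gamma_1\,\pi_1(1-\sigma\mid\text{root})-\lambda\log2.
\]
An action drawn from $\pi$ at the root is a guess of $\sigma$. By Lemma~\ref{lem:hard}, the expected suboptimality is at least $1/80-o(1)$, which exceeds $1/100$ for large $k$. An agent that solved every member with $\alpha=\delta=1/400$ would have expected suboptimality at most $1/200$. So none of the four families is efficiently solvable with its listed access, or with any weaker access.

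Finally, we match the families to Table~\ref{tab}, using Lemmas~\ref{lem:cov} and~\ref{lem:easy}. Recall that pushforward coverage implies concentrability, and that learnability at one rate implies learnability at all slower rates. Family III settles the row $\lambda=0$, and family IV settles the row for logged data. Family I settles roll-outs with $\beta\le1/4$, in both columns. Family II settles roll-outs and resets under concentrability with $\beta p\le1$. These are all the cases in which the condition in a cell fails.
\end{proof}

\end{document}
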